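# Short Proofs of Consistency and Asymptotic Normality for the Kernel Measure of Association

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deb, Ghosal and Sen introduced a coefficient of association built from a kernel and a geometric graph. They showed that it converges to a limit which is 0 exactly under independence and 1 exactly under functional dependence, and that under independence it obeys a studentized central limit theorem, uniformly over a class of graphs and distributions. In this paper we give short proofs of these results. Degrees and edge counts enter only through three elementary bounds on the transition matrix of the graph. Consistency follows from a density argument, and normality from a leave-one-out identity for the characteristic function. The proofs also need weaker hypotheses. Almost sure convergence holds under one moment of the kernel in place of $4+\epsilon$, and the polylogarithmic degree bound can be deleted from the central limit theorem.

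## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with law $\mu$ on a product $\mathcal X\times\mathcal Y$ of topological spaces, and with nondegenerate marginals $\mu_X,\mu_Y$. Let $K$ be a measurable, symmetric, nonnegative definite kernel on $\mathcal Y$. Let $\mathcal G_n$ be a graph computed from $X_1,\dots,X_n$, such as a nearest neighbor graph or a minimum spanning tree. Write $\mathcal N_i$ for the set of neighbors of vertex $i$, and put

$$d_i:=|\mathcal N_i|,\qquad w_{ij}:=\frac{\mathbf 1(j\in\mathcal N_i)}{d_i},\qquad K_{ij}:=K(Y_i,Y_j),\qquad \overline K_n:=\frac1{n(n-1)}\sum_{i\ne j}K_{ij}.$$

The *kernel measure of association* (KMAc) of Deb, Ghosal and Sen [9] is

$$\hat\eta_n:=\frac{n^{-1}\sum_{i,j}w_{ij}K_{ij}-\overline K_n}{n^{-1}\sum_iK_{ii}-\overline K_n}.\tag{1.1}$$

The main result of [9] is that this simple statistic has the two further properties which Chatterjee [6] asked of a correlation coefficient. It consistently estimates a quantity that characterizes both independence and functional dependence [9, Theorems 2.1 and 3.1], and it has a standard normal limit under independence after studentization [9, Theorem 4.1]. The original proofs of the two limit theorems are rather involved, which prompts a question:

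*Do these theorems have proofs that are about as simple as the statistic?*

We give such proofs, and we number the three theorems as in [9]. The simplifications are as follows.

1. **Consistency.** The proof in [9] combines Efron–Stein inequalities of orders two and four, moment bounds for maxima, Lusin's theorem and uniform integrability. We observe instead that the graph average in (1.1) is a quadratic form in the feature map, bounded uniformly in $n$. It is therefore enough to treat a dense set of feature maps.

2. **Normality.** The proof in [9] replaces $\overline K_n$ by its projection, builds a conditional dependency graph, and applies the Berry–Esseen theorem of Chen and Shao [8]. It then removes the conditioning and the projection error. We use none of these steps. One Taylor expansion shows that the characteristic function nearly solves the Gaussian differential equation.

3. **Variance.** In [9] the null variance is computed by enumerating the ways in which two edges can overlap. Here it is read off from an orthogonal decomposition, which also shows that it is bounded away from zero for bounded degrees (Remark 4.2).

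Apart from textbook measure theory and convergence theorems, we quote only the Efron–Stein and Azuma inequalities. No result of [9] and no central limit theorem is used. We do not treat the rates of convergence in [9], or its linear time and rank variants.

### 1.1. Related works

The KMAc extends the coefficients of [11], [6] and [1]. It was adapted to conditional dependence in [14] and to the multi-sample problem in [15]. For a finite set of labels, [15] proves a permutation version of the null limit theorem by the method of moments, allowing degrees $n^{o(1)}$. The recent paper [4] treats a related nearest neighbor statistic through dependency graphs and [8], as in [9]. For two-sample edge counts, Zhu and Chen [21] reach dense graphs by applying Stein's method to separate vertex and edge terms. Among the graph-based arguments that we know, theirs is closest in spirit to ours. Limit theorems for weighted $U$-statistics and generalized quadratic forms go back to [17, 10, 16].

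Our tools are classical, and the contribution lies in how they are combined. Approximation by continuous functions under a bound on the total weight given to an observation is due to Stone [19], and reduction to bounded responses is standard in nonparametric regression [12]. Bounded differences were used in [1] and, for bounded kernels, in [9, Proposition 3.1]. The orthogonal decomposition is Hoeffding's (see [13]). The leave-one-out identity belongs to Stein's method [18]. It is a Stein coupling in the sense of Chen and Röllin [7], who give a similar one for quadratic forms. Applying such identities to characteristic functions is Tikhomirov's idea [20], and controlling the resulting random coefficient by the Efron–Stein inequality follows Chatterjee [5].

### 1.2. Organization

Section 2 describes the population measure. Sections 3 and 4 state the consistency theorem and the central limit theorem (CLT). Appendix A contains the proofs, Appendix B proves three short lemmas, and Appendix C states the two quoted inequalities.

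## 2. The measure $\eta_K$ — the population target

As in [9], assume that the reproducing kernel Hilbert space $\mathcal H$ of $K$ is separable and that regular conditional distributions $\mu_{Y|x}$ exist. The feature map $\phi(y):=K(\cdot,y)$ satisfies $\langle\phi(y),\phi(y')\rangle=K(y,y')$. When $\mathbb EK(Y,Y)<\infty$, define

$$m:=\mathbb E\phi(Y),\qquad g(x):=\int\phi\,d\mu_{Y|x},\qquad \eta_K(\mu):=\frac{\mathbb E\|g(X)\|^2-\|m\|^2}{\mathbb E\|\phi(Y)\|^2-\|m\|^2}.\tag{2.1}$$

This is the measure of [9], because $\mathbb E\|g(X)\|^2=\mathbb EK(Y',\widetilde Y')$ when $Y',\widetilde Y'$ are conditionally independent draws from $\mu_{Y|X}$. The definition presupposes a nonzero denominator, that is, that $\phi(Y)$ is not a.s. constant.

The kernel is *characteristic* if $\nu\mapsto\int\phi\,d\nu$ is injective on Borel probability measures with $\int K(y,y)\,d\nu(y)<\infty$. We include the next result for completeness. Its proof (Appendix A.1) is essentially that of [9].

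**Theorem 2.1.** *Let $\mathcal Y$ be Hausdorff, $K$ characteristic and $\mathbb EK(Y,Y)<\infty$. Then $\eta_K(\mu)$ is well defined and lies in $[0,1]$. It vanishes exactly when $X$ and $Y$ are independent. It equals $1$ exactly when $Y=f(X)$ a.s. for some measurable $f$.*

## 3. KMAc — strong consistency under one moment

Throughout, $\mathcal G_n$ is a simple graph on $\{1,\dots,n\}$ without isolated vertices. It is a measurable function of $X_1,\dots,X_n$ that commutes with relabeling the points. Following [9], we ignore the directions of edges.

The assumptions of [9] are listed below. Here $\rho$ is a metric on $\mathcal X$, and $r_n\ge1$, $q_n$, $t_n$ are deterministic.

- **(A1)** If $N(1)$ is drawn uniformly from $\mathcal N_1$, then $\rho(X_1,X_{N(1)})\to0$ in probability.
- **(A2)** Almost surely $\min_id_i\ge r_n$, and replacing any one $X_k$ by an independent copy deletes at most $q_n$ edges and creates at most $q_n$ edges. Also $q_n=O(r_n)$.
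- **(A3)** Almost surely $\max_id_i\le t_n$. Also $t_n=O(r_n)$.

Under (A2) and (A3) there is a constant $D$ such that, for all large $n$,

$$(q_n+t_n)/r_n\le D.\tag{3.1}$$

The following theorem is proved in Appendix A.2.

**Theorem 3.1.** *Assume* (A1)–(A3). *If $\mathbb EK(Y,Y)<\infty$ and $\phi(Y)$ is not a.s. constant, then $\hat\eta_n\to\eta_K(\mu)$ almost surely.*

**Remark 3.1** (On the moment condition). The conditions on $Y$ are just those needed to define (2.1). Theorem 3.1 of [9] assumes $\mathbb EK(Y,Y)^{2+\epsilon}<\infty$ for convergence in probability and $\mathbb EK(Y,Y)^{4+\epsilon}<\infty$ for almost sure convergence. Both assertions are contained in the theorem above.

## 4. A uniform CLT under $\mu=\mu_X\otimes\mu_Y$

For $n\ge4$, consider the scaled numerator of (1.1) and its variance:

$$N_n:=\sqrt n\Big(\frac1n\sum_{i,j}w_{ij}K_{ij}-\overline K_n\Big),\qquad\sigma_n^2:=\operatorname{Var}(N_n).$$

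Let $\tilde a,\tilde b,\tilde c$ be the averages of $K_{ij}^2$, $K_{ij}K_{il}$ and $K_{ij}K_{lp}$, respectively, over tuples of distinct indices. In terms of $w$, the three graph statistics of [9] are

$$\tilde g_1=\frac1n\sum_{i,j}w_{ij}^2=\frac1n\sum_i\frac1{d_i},\qquad\tilde g_2=\frac1n\sum_j\Big(\sum_iw_{ij}\Big)^2,\qquad\tilde g_3=\frac1n\sum_{i,j}w_{ij}w_{ji}.$$

After collecting terms, the variance estimator of [9] reads

$$\tilde S_n^2=A_n(\tilde a-2\tilde b+\tilde c)+B_n(\tilde b-\tilde c),\qquad A_n:=\tilde g_1+\tilde g_3-\frac2{n-1},\quad B_n:=\tilde g_2-1.\tag{4.1}$$

The ratio $N_n/\tilde S_n$ may be given any value when $\tilde S_n^2\le0$. Let $\Phi$ be the standard normal distribution function. The next theorem is proved in Appendix A.3.

**Theorem 4.1.** (i) *If $\mu=\mu_X\otimes\mu_Y$, assumption* (A3) *holds and $\mathbb EK_{12}^2<\infty$, then $\sigma_n^2=O(1)$.*

(ii) *Fix $M,D>0$ and positive numbers $v_n$ with $n^{1/3}v_n\to\infty$. Let $\mathcal C_n$ be the class of pairs $(\mathcal G,\mu)$ of a graph functional and a product measure which satisfy, at sample size $n$,*

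$$\mathbb EK_{12}^4\le M,\qquad(q_n+t_n)/r_n\le D,\qquad\sigma_n^2\ge v_n.$$

*Then*

$$\lim_{n\to\infty}\ \sup_{(\mathcal G,\mu)\in\mathcal C_n}\ \sup_{z\in\mathbb R}\Big|\mathbb P\big(N_n/\tilde S_n\le z\big)-\Phi(z)\Big|=0.$$

**Remark 4.1** (Comparison with the original class). The class $\mathcal J_\theta$ in [9, Theorem 4.1] imposes our first two conditions, together with $\sigma_n^2\ge n^{-\epsilon}$ for $n\ge M$, where $\epsilon<1/3$. It also requires $\limsup_n\max_id_i/(\log n)^\gamma\le D$. With $v_n=n^{-\epsilon}$ we have $\mathcal J_\theta\subseteq\mathcal C_n$ for $n\ge M$. The original theorem follows, and its last condition is not needed.

**Remark 4.2** (On the variance condition). In [9] the lower bound on $\sigma_n^2$ is assumed, and is supported by simulations. It is often automatic. Fix a product measure $\mu$ for which (2.1) is defined. The function $\psi$ of Appendix A.3 is then $\psi(y,y')=\langle\phi(y)-m,\phi(y')-m\rangle$. Hence $\mathbb E\psi^2(Y_1,Y_2)=\|\Sigma\|_{\rm HS}^2$, where $\Sigma\ne0$ is the covariance operator of $\phi(Y)$. Since $\tilde g_1\ge1/t_n$ and $\tilde g_3,B_n\ge0$, formula (A.5) gives

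$$\sigma_n^2\ge\|\Sigma\|_{\rm HS}^2\Big(\frac1{t_n}-\frac2{n-1}\Big).$$

So $\liminf\sigma_n^2>0$ for bounded degrees, and $n^{1/3}\sigma_n^2\to\infty$ whenever $t_n=o(n^{1/3})$.

## Appendix A. Proofs of main results

For a fixed index $k$, a star marks the value of a quantity after $Z_k$ has been replaced by an independent copy. In particular $Y_i^*=Y_i$ for $i\ne k$. By Lemma B.1, condition (3.1) implies that, almost surely,

$$\sum_jw_{ij}=1,\qquad\sum_iw_{ij}\le D,\qquad\sum_{i,j}|w_{ij}-w_{ij}^*|\le8D.\tag{A.1}$$

This is our only use of (A2) and (A3). Note also that $w_{ii}=0$.

### A.1. Proof of Theorem 2.1

Distinct points of $\mathcal Y$ have distinct point masses, so the characteristic property makes $\phi$ injective. As $\mu_Y$ is nondegenerate, $\phi(Y)$ is not a.s. constant. By Pythagoras' theorem,

$$\eta_K(\mu)=\frac{\mathbb E\|g(X)-m\|^2}{\mathbb E\|\phi(Y)-m\|^2}=1-\frac{\mathbb E\|\phi(Y)-g(X)\|^2}{\mathbb E\|\phi(Y)-m\|^2}\in[0,1].$$

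Independence gives $g(X)=m$ a.s. Conversely, $g(X)=m$ a.s. forces $\mu_{Y|x}=\mu_Y$ for a.e. $x$, because $K$ is characteristic. This implies independence.

If $Y=f(X)$ a.s., then $\phi(Y)=g(X)$ a.s. Conversely, suppose that $\phi(Y)=g(X)$ a.s. For $x$ in a measurable set $\mathcal X_0$ of full measure, $\mu_{Y|x}$ is carried by $\phi^{-1}\{g(x)\}$, which is a single point $f(x)$. On $\mathcal X_0$ we have $\mathbf 1(f(x)\in B)=\mu_{Y|x}(B)$ for Borel $B$, so $f$ is measurable there. Extend $f$ by a constant. Then $\phi(Y)=\phi(f(X))$ a.s., and hence $Y=f(X)$ a.s. ∎

### A.2. Proof of Theorem 3.1

Take $n$ large enough for (3.1). For $f\in L^2(\mu;\mathcal H)$, let $\|f\|_\mu$ be its norm and define

$$\|f\|_{\mu_n}^2:=\frac1n\sum_i\|f(Z_i)\|^2,\qquad T_n(f):=\frac1n\sum_{i,j}w_{ij}\langle f(Z_i),f(Z_j)\rangle.$$

The Cauchy–Schwarz inequality and the first two parts of (A.1) give

$$\frac1n\sum_{i,j}w_{ij}\|f(Z_i)\|\,\|u(Z_j)\|\le\sqrt D\,\|f\|_{\mu_n}\|u\|_{\mu_n}.$$

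By bilinearity,

$$|T_n(f)-T_n(u)|\le\sqrt D\,\|f-u\|_{\mu_n}\big(\|f\|_{\mu_n}+\|u\|_{\mu_n}\big).$$

Thus $\sqrt D\,\|f-u\|_\mu(\|f\|_\mu+\|u\|_\mu)$ bounds $\mathbb E|T_n(f)-T_n(u)|$, by Cauchy–Schwarz. It also bounds $\limsup_n|T_n(f)-T_n(u)|$ almost surely, by the strong law. Consequently, each of the following properties defines a *closed* subset of $L^2(\mu;\mathcal H)$:

$$\text{(a)}\quad T_n(f)-\mathbb ET_n(f)\to0\ \text{ a.s.};\qquad\qquad\text{(b)}\quad\mathbb ET_n(f)\to\|f\|_\mu^2.$$

*Property* (a) *holds for every $f$.* By density we may assume $\sup\|f\|\le L$. Replacing $Z_k$ alters the weights, and it alters the inner products in row $k$ and column $k$. So (A.1) gives

$$|T_n(f)-T_n(f)^*|\le\frac{L^2}n\big(8D+2(1+D)\big).$$

Proposition C.2 and the Borel–Cantelli lemma yield (a).

*Property* (b) *holds for every $f$ that depends only on $x$.* By Lemma B.3 we may assume that $f$ is bounded and Lipschitz. Then $|\langle f(x),f(x')-f(x)\rangle|\le C_f\min\{\rho(x,x'),1\}$ for a constant $C_f$. Since the rows of $w$ sum to one, exchangeability and (A1) give

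$$\big|\mathbb ET_n(f)-\|f\|_\mu^2\big|\le C_f\,\mathbb E\min\{\rho(X_1,X_{N(1)}),1\}\to0.$$

Now regard $\phi$ and $g$ as functions of $(x,y)$. Both lie in $L^2(\mu;\mathcal H)$. For $i\ne j$ we have $\mathbb E[K_{ij}\mid X_1,\dots,X_n]=\langle g(X_i),g(X_j)\rangle$, so $\mathbb ET_n(\phi)=\mathbb ET_n(g)$. Property (a) for $\phi$ and property (b) for $g$ therefore show that

$$\frac1n\sum_{i,j}w_{ij}K_{ij}=T_n(\phi)\to\mathbb E\|g(X)\|^2\quad\text{a.s.}$$

Finally, the strong laws in $\mathbb R$ and in $\mathcal H$ give, almost surely,

$$\frac1n\sum_iK_{ii}\to\mathbb E\|\phi(Y)\|^2,\qquad\overline K_n=\frac{\|\sum_i\phi(Y_i)\|^2-\sum_iK_{ii}}{n(n-1)}\to\|m\|^2.$$

Substituting these three limits in (1.1) gives (2.1). ∎

### A.3. Proof of Theorem 4.1

The symbol $\lesssim$ hides constants that depend only on $M$ and $D$. We write $\|\cdot\|_p$ for the $L^p$ norm of a real random variable.

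**Step 1: the variance.** Define a symmetric array and its row sums by

$$\lambda_{ii}:=0,\qquad\lambda_{ij}:=\frac1{\sqrt n}\Big(w_{ij}+w_{ji}-\frac2{n-1}\Big)\quad(i\ne j),\qquad\lambda_i:=\sum_j\lambda_{ij}=\frac1{\sqrt n}\Big(\sum_jw_{ji}-1\Big).$$

Then $N_n=\sum_{i<j}\lambda_{ij}K_{ij}$ and $\sum_{i<j}\lambda_{ij}=0$. By (A.1),

$$\max_i\sum_j|\lambda_{ij}|\le\frac{D+3}{\sqrt n},\qquad\sum_{i,j}|\lambda_{ij}-\lambda_{ij}^*|\le\frac{16D}{\sqrt n}.\tag{A.2}$$

Expanding the squares and using $\sum_{i,j}w_{ij}=n$, we recognize the coefficients in (4.1):

$$\sum_{i<j}\lambda_{ij}^2=\tilde g_1+\tilde g_3-\frac4{n-1}+\frac2{n-1}=A_n,\qquad\sum_i\lambda_i^2=\tilde g_2-2+1=B_n.\tag{A.3}$$

The first bound in (A.2) shows that $0\le A_n,B_n\le(D+3)^2$.

Next put

$$\kappa:=\mathbb EK_{12},\qquad h(y):=\mathbb EK(y,Y)-\kappa,\qquad\psi(y,y'):=K(y,y')-\kappa-h(y)-h(y').$$

The function $h$ has mean zero, and $\psi$ has mean zero in each argument separately. Writing $a,b,c$ for the expectations of $\tilde a,\tilde b,\tilde c$, we have $\mathbb Eh^2(Y)=b-c$ and $\mathbb E\psi^2(Y_1,Y_2)=a-2b+c$. Moreover,

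$$N_n=\sum_i\lambda_ih(Y_i)+\sum_{i<j}\lambda_{ij}\psi(Y_i,Y_j).\tag{A.4}$$

The coefficients depend only on the $X_i$, so they are independent of the $Y_i$. The terms of (A.4) are therefore centered and mutually orthogonal, and (A.3) gives

$$\sigma_n^2=(a-2b+c)\,\mathbb EA_n+(b-c)\,\mathbb EB_n.\tag{A.5}$$

This formula needs only $\mathbb EK_{12}^2<\infty$, and the bound on $A_n,B_n$ needs only $t_n/r_n\le D$. Part (i) follows.

For part (ii), it suffices to prove that $N_n/\tilde S_n$ converges in law to a standard normal variable along an arbitrary sequence of pairs chosen from the classes $\mathcal C_n$. Indeed, since $\Phi$ is continuous, convergence in law implies uniform convergence in $z$. Fix such a sequence.

**Step 2: normality.** Set

$$U_i:=\sum_{j\ne i}\lambda_{ij}\big[h(Y_i)+\tfrac12\psi(Y_i,Y_j)\big],\qquad\Delta_i:=\sum_{j\ne i}\lambda_{ij}\big[h(Y_i)+\psi(Y_i,Y_j)\big],\qquad V:=\sum_iU_i\Delta_i.$$

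By Jensen's inequality, both brackets have $L^4$ norm $\lesssim1$. Lemma B.2 therefore gives

$$\|U_i\|_4+\|\Delta_i\|_4\lesssim n^{-1/2},\qquad\operatorname{Var}(V)\lesssim n^{-1}.\tag{A.6}$$

By (A.4), $N_n=\sum_iU_i$, and $N_n-\Delta_i$ does not involve $Y_i$. Also, integrating $U_i$ over $Y_i$ alone gives zero. Hence $\mathbb E[U_if(N_n-\Delta_i)]=0$ for every Lipschitz function $f$, and so

$$\mathbb E[N_nf(N_n)]=\sum_i\mathbb E\big[U_i\{f(N_n)-f(N_n-\Delta_i)\}\big].\tag{A.7}$$

Taking $f(x)=x$ shows that $\mathbb EV=\sigma_n^2$. Now let $\chi(s):=\mathbb Ee^{\mathrm isN_n}$ and take $f(x)=\mathrm ie^{\mathrm isx}$. The left side of (A.7) is then $\chi'(s)$. Since $f'(x)=-se^{\mathrm isx}$ and $|f''|=s^2$, Taylor's formula gives

$$\big|\chi'(s)+s\,\mathbb E[Ve^{\mathrm isN_n}]\big|\le\frac{s^2}2\sum_i\mathbb E\big[|U_i|\Delta_i^2\big].$$

By Hölder's inequality and (A.6), the right side is $\lesssim s^2/\sqrt n$. Replacing $V$ by its mean costs at most $|s|\sqrt{\operatorname{Var}V}$. Thus

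$$|\chi'(s)+s\sigma_n^2\chi(s)|\lesssim\frac{|s|+s^2}{\sqrt n}.$$

Integrating the derivative of $e^{\sigma_n^2s^2/2}\chi(s)$, we obtain

$$\big|\chi(s)-e^{-\sigma_n^2s^2/2}\big|=\Big|\int_0^se^{-\sigma_n^2(s^2-r^2)/2}\big(\chi'(r)+r\sigma_n^2\chi(r)\big)\,dr\Big|\lesssim\frac{s^2+|s|^3}{\sqrt n}.$$

For fixed $t$, put $s=t/\sigma_n$. Then $s=o(n^{1/6})$ because $n^{1/3}\sigma_n^2\to\infty$, so the last bound tends to zero. By Lévy's continuity theorem, $N_n/\sigma_n$ is asymptotically standard normal.

**Step 3: studentization.** Each of $A_n,B_n,\tilde a,\tilde b,\tilde c$ has variance $\lesssim1/n$:

- For $B_n=\sum_i\lambda_i^2$, apply Lemma B.2 with $f_1=f_2=1$.
- For $A_n$, (A.2) and (A.3) give $|A_n-A_n^*|\le\sum_{i<j}(|\lambda_{ij}|+|\lambda_{ij}^*|)|\lambda_{ij}-\lambda_{ij}^*|\lesssim1/n$. Apply Proposition C.1.
- Each of $\tilde a,\tilde b,\tilde c$ is an average of terms with $L^2$ norm at most $\sqrt M$, of which a fraction at most $4/n$ involves $Y_k$. Replacing $Z_k$ thus changes it by $\lesssim1/n$ in $L^2$. Apply Proposition C.1 again.

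For $P\in\{A_n,B_n\}$ and $Q\in\{\tilde a,\tilde b,\tilde c\}$, it follows that

$$\|PQ-\mathbb EP\,\mathbb EQ\|_2\le\|P\|_\infty\|Q-\mathbb EQ\|_2+|\mathbb EQ|\,\|P-\mathbb EP\|_2\lesssim n^{-1/2}.$$

Comparing (4.1) with (A.5), we get $\|\tilde S_n^2-\sigma_n^2\|_2\lesssim n^{-1/2}=o(\sigma_n^2)$. Hence $\tilde S_n^2/\sigma_n^2\to1$ in probability, and Slutsky's theorem finishes the proof. ∎

## Appendix B. Some technical lemmas

**Lemma B.1.** *Condition* (3.1) *implies* (A.1). *The first two parts of* (A.1) *need only $t_n/r_n\le D$.*

*Proof.* Rows sum to one by definition. A column has at most $t_n$ nonzero entries, each at most $1/r_n$. For the third part,

$$\sum_j|w_{ij}-w_{ij}^*|\le\frac{|\mathcal N_i\triangle\mathcal N_i^*|}{d_i}+d_i^*\Big|\frac1{d_i}-\frac1{d_i^*}\Big|\le\frac{2|\mathcal N_i\triangle\mathcal N_i^*|}{r_n}.$$

At most $2q_n$ edges change, and each has two endpoints. So $\sum_i|\mathcal N_i\triangle\mathcal N_i^*|\le4q_n$. ∎

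**Lemma B.2.** *Assume $\mu=\mu_X\otimes\mu_Y$ and* (A.2). *Let $f_1(Y_1,Y_2)$ and $f_2(Y_1,Y_2)$ have $L^4$ norm $\lesssim1$, and put*

$$\xi_i:=\sum_{j\ne i}\lambda_{ij}f_1(Y_i,Y_j),\qquad\zeta_i:=\sum_{j\ne i}\lambda_{ij}f_2(Y_i,Y_j).$$

*Then $\|\xi_i\|_4+\|\zeta_i\|_4\lesssim n^{-1/2}$ and $\operatorname{Var}\big(\sum_i\xi_i\zeta_i\big)\lesssim n^{-1}$.*

*Proof.* Fix $k$, and let $\|\cdot\|_{p,X}$ be the $L^p$ norm conditional on $X_1,\dots,X_n,X_k^*$. This conditioning fixes $\lambda$ and $\lambda^*$ and does not change the law of the responses. By the triangle inequality and (A.2), each of $\xi_i,\zeta_i,\xi_i^*,\zeta_i^*$ has conditional $L^4$ norm $\lesssim n^{-1/2}$. This proves the first claim. Next,

$$\xi_i-\xi_i^*=\sum_{j\ne i}(\lambda_{ij}-\lambda_{ij}^*)f_1(Y_i^*,Y_j^*)+\sum_{j\ne i}\lambda_{ij}\big[f_1(Y_i,Y_j)-f_1(Y_i^*,Y_j^*)\big].$$

The last bracket vanishes unless $k\in\{i,j\}$. By the symmetry of $\lambda$ and (A.2),

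$$\sum_i\|\xi_i-\xi_i^*\|_{4,X}\lesssim\sum_{i,j}|\lambda_{ij}-\lambda_{ij}^*|+\sum_j|\lambda_{kj}|\lesssim n^{-1/2},$$

and the same holds for $\zeta$. Hölder's inequality now gives

$$\Big\|\sum_i(\xi_i\zeta_i-\xi_i^*\zeta_i^*)\Big\|_{2,X}\le\sum_i\Big(\|\xi_i-\xi_i^*\|_{4,X}\|\zeta_i\|_{4,X}+\|\xi_i^*\|_{4,X}\|\zeta_i-\zeta_i^*\|_{4,X}\Big)\lesssim\frac1n.$$

The bound is deterministic, so it holds for the unconditional norm too. Proposition C.1 gives the second claim. ∎

**Lemma B.3.** *Bounded Lipschitz functions are dense in $L^2(\mu_X;\mathcal H)$.*

*Proof.* Simple functions are dense, so it suffices to approximate the indicator of a Borel set. A finite Borel measure on a metric space is inner regular with respect to closed sets, so we may take the set to be a nonempty closed set $F$. The Lipschitz functions $\max\{1-L\rho(\cdot,F),0\}$ converge boundedly to $\mathbf 1_F$ as $L\to\infty$. ∎

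## Appendix C. Auxiliary results

Let $F$ be a square integrable real function of independent random elements $Z_1,\dots,Z_n$. Let $F^{(k)}$ be its value after $Z_k$ is replaced by an independent copy.

**Proposition C.1** (Efron–Stein inequality, see [3, Theorem 3.1]).

$$\operatorname{Var}(F)\le\frac12\sum_{k=1}^n\mathbb E\big(F-F^{(k)}\big)^2.$$

**Proposition C.2** (Bounded differences). *If $|F-F^{(k)}|\le C/n$ almost surely for every $k$, then for all $t>0$,*

$$\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\big(-nt^2/(2C^2)\big).$$

This is Azuma's inequality [2] for the Doob martingale of $F$. Its $k$-th increment is $\mathbb E[F-F^{(k)}\mid Z_1,\dots,Z_k]$, which is almost surely at most $C/n$ in absolute value.
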